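# The Exact Threshold for Non U-Shaped Simulation of Vacillatory Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is U-shaped if it gives up a correct grammar and later returns to a correct one. Carlucci, Case, Jain and Stephan proved that, in learning from positive data, vacillation between $b$ grammars can always be replaced by non U-shaped behaviourally correct learning if $b=2$, but not if $b=3$. This paper determines the threshold for every team of $n$ learners in which at least $m$ must succeed and none may give up a correct grammar. For $m\le n<2m$, the replacement is always possible exactly when
$$b\le (n-m+2)\left\lfloor \frac{m}{2m-n}\right\rfloor .$$
For $n\ge 2m$ it is possible for every behaviourally correctly learnable class. The earlier theorem is the case $m=n=1$. For single learners we show that one U-shape suffices for all of behaviourally correct learning, whereas vacillatory learners with a bounded number of U-shapes are no stronger than explanatory learners.

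## 1 Introduction and Motivation

A child who has been saying "went" may say "goed" for a while before returning to the right form. Gold's model of language learning [12] makes it possible to ask whether such U-shaped detours can be avoided. In this model a machine reads a text, that is, an enumeration of an unknown language, and conjectures a grammar after each datum.

Three notions of success are relevant here. A *behaviourally correct* learner (**TxtBc**) eventually outputs only correct grammars. A *vacillatory* learner ($\mathbf{TxtFex}_b$) must in addition end up using at most $b$ grammars, or finitely many if $b=*$. An *explanatory* learner (**TxtEx**) converges to one correct grammar. Case [7] showed that the vacillatory criteria form a proper hierarchy.

Baliga, Case, Merkle, Stephan and Wiehagen [1] proved that explanatory learners never need U-shapes. A construction of Fulk, Jain and Osherson [11] shows that behaviourally correct learners sometimes do. Carlucci, Case, Jain and Stephan [4] located the transition within the vacillatory hierarchy:
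$$\mathbf{TxtFex}_2\subseteq\mathbf{NUShTxtBc},\qquad \mathbf{TxtFex}_3\not\subseteq\mathbf{NUShTxtBc}.$$
Here **NUSh** stands for "non U-shaped". They also introduced non U-shaped teams of explanatory learners, in which no member may abandon a correct hypothesis. Subsequent work treats returns to wrong hypotheses [5], syntactic U-shapes [6], and normal forms and maps of semantic restrictions [8,9,13]; see [3] for a survey. To our knowledge, it leaves the displayed result as the sharpest comparison of vacillation with non U-shaped behaviourally correct learning.

We apply the team requirement of [4] to behaviourally correct learners. Our main result, Theorem 17, states that for $m\le n<2m$,
$$\mathbf{TxtFex}_b\subseteq[m,n]\mathbf{NUShTxtBc}\iff b\le (n-m+2)\left\lfloor \frac{m}{2m-n}\right\rfloor .$$
Thus the threshold is 2 for a single learner, 6 for two successes out of three, and 12 for three out of five. Every integer from 2 on occurs as a threshold.

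We also sharpen each of the three main results of [4] for single learners.

- The U-shape forced by $\mathbf{TxtFex}_3$ is the only one that can be forced. Every class in **TxtBc** has a learner which abandons a correct hypothesis at most once on each text (Theorem 10).
- The collapse of non U-shaped vacillatory learning to **TxtEx** persists when any fixed number of U-shapes is allowed (Theorem 11).
- The positive result for two grammars holds for any finite number of candidate grammars, provided that their languages contain no chain of length three (Theorem 15).

Section 2 contains definitions and known tools. Section 3 constructs conservative learners with prescribed sizes for their finite hypotheses, and counts U-shapes. Sections 4 and 5 prove the positive and the negative half of the main result. Section 6 is a summary.

## 2 Preliminaries

Let $W_0,W_1,\dots$ be an acceptable numbering of the recursively enumerable (r.e.) subsets of $\mathbb N$, and let $[0,s)=\{0,\dots,s-1\}$. The part of $W_e$ enumerated by stage $s$ is $W_{e,s}$, and we assume $W_{e,s}\subseteq[0,s)$. The same conventions apply to all uniformly r.e. families. The symbol $\subset$ denotes proper inclusion.

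A *sequence* is a finite string over $\mathbb N\cup\{\#\}$. The *content* $C_\sigma$ is the set of numbers in $\sigma$, and $\operatorname{seg}(L)=\{\sigma:C_\sigma\subseteq L\}$. For sequences, $\subseteq$ is the prefix relation and $<$ refers to a fixed effective numbering. We write $\rho\sqsubseteq\sigma$ if $C_\rho\subseteq C_\sigma$ and $|\rho|\le|\sigma|$. A *text* $T$ for $L$ is an infinite string with content $L$. Its prefix of length $t$ is $T[t]$.

A *learner* is a total recursive map $M$ from sequences to indices. When only the conjectured sets matter, we identify it with the family $M_\sigma=W_{M(\sigma)}$. Every uniformly r.e. family indexed by sequences arises in this way.

**Definition 1** [7,12]. A learner $M$ *succeeds* on a text $T$ for $L$ if $M_{T[t]}=L$ for almost all $t$. It *learns* $L$ if it succeeds on all texts for $L$. A class $\mathcal L$ is in **TxtBc** if some learner learns all its members.

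The class is in $\mathbf{TxtFex}_*$ if, moreover, this learner outputs only finitely many indices on each text for a member of $\mathcal L$. It is in $\mathbf{TxtFex}_b$ if at most $b$ of these indices occur infinitely often. Finally, $\mathbf{TxtEx}=\mathbf{TxtFex}_1$.

**Definition 2.** On a text $T$ for $L$, the learner $M$ *abandons* $L$ at time $t$ if $M_{T[t]}=L\ne M_{T[t+1]}$.

Let $1\le m\le n$. A class $\mathcal L$ is in $[m,n]\mathbf{NUShTxtBc}$ if there are $n$ learners such that, on every text for every $L\in\mathcal L$, at least $m$ of them succeed and none abandons $L$.

This is Definition 15 of [4] with behaviourally correct convergence. The criterion $[1,1]\mathbf{NUShTxtBc}$ is **NUShTxtBc**. For a successful learner, the number of abandonments is the number of U-shapes.

**Definition 3.** A sequence $\sigma$ *locks* a learner $Q$ if $C_\sigma\subseteq Q_\sigma$ and $Q_{\sigma\eta}=Q_\sigma$ for all $\eta\in\operatorname{seg}(Q_\sigma)$. The learner $Q$ is *strongly locking* on $L$ if every text for $L$ has a prefix $\sigma$ which locks $Q$ and satisfies $Q_\sigma=L$.

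A sequence $\sigma\in\operatorname{seg}(L)$ is *stabilizing* for a function $G$ on $L$ if $G(\sigma\eta)=G(\sigma)$ for all $\eta\in\operatorname{seg}(L)$.

We use the locking sequence argument of Blum and Blum [2] in two standard forms. If $Q$ learns $L$, then some $\sigma$ with $Q_\sigma=L$ locks $Q$. If $G$ converges on all texts for $L$, then it has a stabilizing sequence on $L$. By considering a text for $L$ which extends $\rho$, one also sees:
$$\text{if $Q$ learns $L$, $\rho$ locks $Q$ and $C_\rho\subseteq L\subseteq Q_\rho$, then $Q_\rho=L$.}\tag{1}$$

Locking is a $\Pi^0_2$ property. Hence there is a predicate $\Lambda_Q(\sigma,r)$, recursive uniformly in an index of $Q$, which holds for infinitely many $r$ iff $\sigma$ locks $Q$.

A *list* is a nonempty finite set $F$ of indices. The sets $W_e$ with $e\in F$ are *listed* in $F$. A *list learner* for $\mathcal L$ is a recursive map from sequences to lists which converges, on each text for each $L\in\mathcal L$, to a list containing an index for $L$. These limits are its *final lists*.

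**Theorem 4** [4, Theorem 6]. *For finite $b$, a class is in $\mathbf{TxtFex}_b$ iff it has a list learner whose final lists have at most $b$ elements.*

The next lemma collects known normal forms. For (a) see [5,13]. Part (b) uses the agreement test from [4, Theorem 6], and (c) uses Fulk's method [10]. We include the short proofs.

**Lemma 5.**

(a) *Every $\mathcal L\in\mathbf{TxtBc}$ has a learner which is strongly locking on all its members.*

(b) *From a list $F$ one can compute a learner $Q^F$ which conjectures only listed sets and is strongly locking on each of them.*

(c) *Every list learner for $\mathcal L$ can be replaced by a list learner $G$ with the following property. For each $L\in\mathcal L$ there is a final list $F_L$ of the original learner such that every text for $L$ has a prefix $\sigma$ which is stabilizing for $G$ on $L$ and satisfies $G(\sigma)=F_L$.*

**Proof.** (a) Let $M$ learn $\mathcal L$. Put $x$ into $Q_\sigma$ iff there is $\rho\sqsubseteq\sigma$ such that

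- $x\in M_{\rho\eta}$ for all $\eta\sqsubseteq\sigma$, and
- for every $\rho'\sqsubseteq\sigma$ with $\rho'<\rho$, there is $\eta\sqsubseteq\sigma$ with $x\in M_{\rho'\eta}$.

Given $L\in\mathcal L$, let $\rho^*$ lock $M$ with $M_{\rho^*}=L$. For each $\rho\le\rho^*$ in $\operatorname{seg}(L)$ choose $\eta_\rho\in\operatorname{seg}(L)$ with $M_{\rho\eta_\rho}=L$. Suppose that $\sigma\in\operatorname{seg}(L)$ and that $\rho^*$ and all these $\eta_\rho$ are $\sqsubseteq\sigma$. Then $\rho^*$ witnesses $L\subseteq Q_\sigma$. Conversely, an element with a witness $\rho\le\rho^*$ lies in $L$ by the first condition, and one with a witness $\rho>\rho^*$ lies in $L$ by the second. So $Q_\sigma=L$ for all such $\sigma$.

(b) On input $\sigma$, output the least $e\in F$ for which the greatest $x\le|\sigma|$ with $W_{e,|\sigma|}\cap[0,x)=C_\sigma\cap[0,x)$ is maximal. Given a listed $L$, choose $x$ such that every other listed set differs from $L$ below $x$. The output is correct on all sufficiently long $\sigma$ with $L\cap[0,x)\subseteq C_\sigma\subseteq L$.

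(c) Let $G_0$ be the given list learner. Let $G(\sigma)=G_0(\rho)$ for the least $\rho\sqsubseteq\sigma$ such that $G_0(\rho\eta)=G_0(\rho)$ for all $\eta\sqsubseteq\sigma$. If there is none, let $G(\sigma)=G_0(\sigma)$.

Let $\rho_L$ be the least stabilizing sequence for $G_0$ on $L$. For each smaller member of $\operatorname{seg}(L)$, choose an $\eta$ witnessing that it is not stabilizing. If $\sigma\in\operatorname{seg}(L)$ and $\rho_L$ and these finitely many $\eta$ are $\sqsubseteq\sigma$, then $G(\sigma)=G_0(\rho_L)$. Take this list as $F_L$. ∎

By (b), every class with a list learner is in **TxtBc**. The following device is taken from the proof of [4, Theorem 16].

**Lemma 6.** *For every $\mathcal L\in\mathbf{TxtBc}$ there is a recursive set $E$ such that $E\cup D\notin\mathcal L$ for all finite $D$.*

**Proof.** If $\mathbb N\notin\mathcal L$, take $E=\mathbb N$. Otherwise let $\rho$ lock a learner for $\mathcal L$ with hypothesis $\mathbb N$. By (1), no other member of $\mathcal L$ contains $C_\rho$. Take the union of $C_\rho$ and the even numbers. ∎

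To *spoil* an r.e. set $X$ on a $\Sigma^0_1$ condition means to enumerate $X$ until the condition is verified, and to enumerate only $E$ from then on. The result is $X$ if the condition is false, and lies outside $\mathcal L$ if it is true.

## 3 Conservative Learners and the Number of U-Shapes

A learner aiming at an infinite language may issue a grammar whose enumeration stops. The resulting finite set can happen to be the target, and the learner is then obliged to keep it. The next lemma gives a learner which keeps every hypothesis until the data contradict it, and whose accidental finite hypotheses have prescribed sizes.

Doskoč and Kötzing [8,9] studied cautious behaviourally correct learners and showed that they can be made semantically conservative. Their results are the closest precedent for (H1), (H3) and Proposition 8. The additional property needed here is the size control in (H2).

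**Lemma 7.** *Let $V$ be a learner and $P$ an infinite recursive set of positive integers. One can effectively construct a learner $H$ with the following properties.*

(H1) *$C_\sigma\subseteq H_\sigma$. If $\sigma\subseteq\tau$ and $C_\tau\subseteq H_\sigma$, then $H_\tau=H_\sigma$.*

(H2) *If $H_\sigma\ne C_\sigma$, then $H_\sigma\subseteq V_\rho$ for some $\rho\subseteq\sigma$. If moreover $H_\sigma$ is finite, this inclusion is proper and $|H_\sigma|\in P$.*

(H3) *Let $T$ be a text for an infinite set $L$. Call a prefix $\rho$ of $T$ good if $V_{\rho\eta}=L$ for all $\eta\in\operatorname{seg}(L)$. Suppose that some prefix is good, and that every prefix $\rho$ with $L\subseteq V_\rho$ is good. Then $H$ succeeds on $T$.*

**Proof.** A *node* is a sequence which is empty or ends in a number not occurring earlier in it. Nodes enlarge their hypotheses in finite portions. A node first announces the size of its next portion and disables the extensions which could interfere. It then waits for $V$ to supply enough elements.

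Formally, the construction produces *records* $(\sigma,X)$, where $\sigma$ is a node and $X$ is finite. Initially all nodes are alive, and there are no records or requests. At each stage $s\in P$ one node $\sigma$ is visited, according to a recursive schedule which visits every node infinitely often. If $\sigma$ is dead or $C_\sigma\not\subseteq[0,s)$, nothing happens. Otherwise the appropriate one of the following steps is taken.

> **(Request)** If $\sigma$ has no pending request, let $Y$ be the least superset of $C_\sigma\cup V_{\sigma,s}$ such that $Z\subseteq Y$ for every existing record $(\tau,Z)$ with $\sigma\subseteq\tau$ and $C_\tau\subseteq Y$. Make $(Y,s)$ the pending request of $\sigma$. Kill, permanently, all nodes $\tau\supset\sigma$ with $|C_\tau|\le s$ and $C_\tau\cap[0,s)\subseteq Y$.
>
> **(Record)** If $\sigma$ has a pending request $(Y,r)$, check whether some $X\subset V_{\sigma,s}$ satisfies $|X|=r$ and $X\cap[0,r)=Y$. If so, create the record $(\sigma,X)$ for the first such $X$ and clear the request.

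Only finitely many requests precede any stage, so the construction is effective. All records $(\tau,Z)$ existing at stage $s$ satisfy $C_\tau\subseteq Z\subseteq[0,s)$. Hence every request $(Y,s)$ has $Y\subseteq[0,s)$. Note that a request leading to a record $(\sigma,X)$ kills all nodes $\tau\supset\sigma$ with $C_\tau\subseteq X$.

A record $(\rho,X)$ *applies* to a sequence $\tau$ if $\rho\subseteq\tau$ and $C_\tau\subseteq X$. Let $H_\tau$ be the union of $C_\tau$ and the sets of all records which apply to $\tau$. We first show:

$(*)$ *If $(\rho,X)$ and a later record $(\rho',X')$ both apply to $\tau$, then $\rho'\subseteq\rho$ and $X\subseteq X'$.*

The nodes $\rho$ and $\rho'$ are comparable. If $\rho\subset\rho'$, then $\rho'$ was dead before the first record was created, which is impossible. So $\rho'\subseteq\rho$.

Let $(Y,r)$ be the request leading to $(\rho',X')$. The record $(\rho,X)$ existed before stage $r$. If $\rho'\subset\rho$, this is because the request kills $\rho$. If $\rho'=\rho$, it is because a node has only one request at a time. Thus $C_\rho\subseteq X'\cap[0,r)=Y$, and the closure property of $Y$ gives $X\subseteq Y\subseteq X'$. This proves $(*)$.

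*Property (H1).* Let $\sigma\subseteq\tau$ and $C_\tau\subseteq H_\sigma$. If $C_\tau=C_\sigma$, the two sequences have the same nodes as prefixes, so the same records apply to them.

Otherwise, by $(*)$, some record $(\rho,X)$ applying to $\sigma$ has $C_\tau\subseteq X$, and it applies to $\tau$ as well. Again by $(*)$, earlier records applying to either sequence have their sets inside $X$, and later records applying to either sequence apply to both. So $H_\sigma=H_\tau$.

*Property (H2).* By $(*)$, the sets of the records applying to $\sigma$ increase, while their nodes can only become shorter. So $H_\sigma$ is the union of a chain of sets recorded by a single node $\rho\subseteq\sigma$. Each of them is a proper subset of $V_\rho$ with size in $P$. If $H_\sigma$ is finite, it is one of them.

*Property (H3).* There are infinitely many nodes on $T$, and almost all are good. Each single request kills only finitely many of them, since it kills only nodes with contents of bounded size.

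Let $\rho$ be a node on $T$ which is not good, and choose $x\in L-V_\rho$. If a request $(Y,r)$ of $\rho$ has $r>x$ and leads to a record, then $x\notin Y$, so the request kills no node containing $x$. The node $\rho$ makes only finitely many other requests. Hence it kills only finitely many nodes on $T$.

Choose a stage by which all nodes on $T$ that are ever killed by a non-good node on $T$ are dead. Let $\sigma$ be the shortest good node still alive at that stage. Its good proper prefixes are dead, and the other prefixes never kill it. So $\sigma$ stays alive forever.

Every record $(\tau,Z)$ with $\sigma\subseteq\tau$ and $C_\tau\subseteq L$ has $Z\subseteq V_\tau=L$. Thus every request $(Y,r)$ of $\sigma$ has $Y\subseteq L$. Since $|Y|\le r$ and $V_\sigma=L$ is infinite, the request eventually leads to a record, whose set contains $V_{\sigma,r}$.

So $\sigma$ creates infinitely many records, and their union is $L$. By $(*)$, $H_\sigma=L$. By (H1), all later hypotheses on $T$ equal $L$. ∎

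**Proposition 8.** *For every $\mathcal L\in\mathbf{TxtBc}$ there is a learner $H$ which satisfies (H1), learns all infinite members of $\mathcal L$, and has $H_\sigma$ finite whenever $C_\sigma\in\mathcal L$.*

**Proof.** Take $Q$ from Lemma 5(a) and let $V_\sigma=\bigcup\{Q_{\sigma,r}:\Lambda_Q(\sigma,r)\}$. This set equals $Q_\sigma$ if $\sigma$ locks $Q$, and is finite otherwise. Apply Lemma 7 with $P=\{1,2,\dots\}$.

Let $L\in\mathcal L$ and $\rho\in\operatorname{seg}(L)$. If $V_\rho$ is an infinite superset of $L$, then $\rho$ locks $Q$, and $Q_\rho=L$ by (1). For infinite $L$, this and strong locking give the assumptions of (H3). For finite $L$ there can be no such $\rho$, so (H2) shows that $H_\sigma$ is finite when $C_\sigma=L$. ∎

As in [4, Proposition 29], the finite and the infinite languages can now be assigned to different team members.

**Corollary 9.** *If $n\ge2m$, then $\mathbf{TxtBc}\subseteq[m,n]\mathbf{NUShTxtBc}$.*

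**Proof.** Take $m$ copies of $H$ and $n-m$ copies of the learner $\sigma\mapsto C_\sigma$. Both learners satisfy (H1), so neither abandons a correct hypothesis. ∎

**Theorem 10.** *Every $\mathcal L\in\mathbf{TxtBc}$ has a learner which makes at most one U-shape on each text for each member of $\mathcal L$. Indeed, the times at which it is correct form a final segment of $\mathbb N$ together with at most one further point.*

**Proof.** Take $H$ from Proposition 8, and let $P_t=\{2^t(2i+1):i\in\mathbb N\}$. Enumerate $H_\sigma$ without repetitions, starting with $C_\sigma$. Let $N_\sigma$ consist of $C_\sigma$ and, for each $p\in P_{|\sigma|}$ with $p\le|H_\sigma|$, the first $p$ elements of this enumeration. This family is uniformly r.e.

If $H_\sigma$ is infinite, then $N_\sigma=H_\sigma$. Otherwise $N_\sigma$ equals $C_\sigma$ or is a finite set with size in $P_{|\sigma|}$. Since $|C_\sigma|<2^{|\sigma|}$, we have $N_\sigma=C_\sigma$ iff $|H_\sigma|<2^{|\sigma|}$.

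Let $T$ be a text for $L\in\mathcal L$. If $L$ is infinite, then $N$ is correct exactly when $H$ is, and these times form a nonempty final segment.

If $L$ is finite, then $H_{T[t]}$ is one fixed finite set for all $t$ with $C_{T[t]}=L$. So the times with $N_{T[t]}=C_{T[t]}=L$ form a nonempty final segment. Any other time $t$ with $N_{T[t]}=L$ satisfies $|L|\in P_t$. There is at most one such $t$, because the sets $P_t$ are disjoint. ∎

The bound one is optimal by [4, Theorem 22]. Theorem 10 has no counterpart for vacillatory learners, as the next result shows. Its case $f=0$ is [4, Theorem 11].

**Theorem 11.** *Let $f$ be a total function computable in the limit. Suppose that $M$ is a $\mathbf{TxtFex}_*$-learner for $\mathcal L$ which makes at most $f(e)$ U-shapes on every text for $L\in\mathcal L$, where $e$ is the least index of $L$. Then $\mathcal L\in\mathbf{TxtEx}$.*

**Proof.** Let $f_t$ be a recursive approximation to $f$. On input $T[t]$, let $D_t$ be the set of indices output so far by $M$, and let $u_t=\max\{f_t(e):e\le\max D_t\}$. Form a directed graph on $D_t$ with an edge from $e$ to $e'$ if $M$ has changed directly from $e$ to $e'$ more than $u_t$ times. Output the least index reachable from $M(T[t])$, allowing paths of length zero.

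On a text for $L\in\mathcal L$, the sets $D_t$, the numbers $u_t$ and hence the graphs converge. The limit of $u_t$ bounds the number of abandonments. So in the final graph no edge leads from a correct index to an incorrect one.

From some time on, $M$ makes only changes which it makes infinitely often. Hence the indices it outputs infinitely often are mutually reachable. They are correct, so the new learner converges to a correct index. ∎

## 4 Vacillatory Learning up to the Threshold

Suppose that the target is finite and that a team member has accidentally conjectured a listed proper superset of it. This member has to keep its conjecture, so it fails.

We limit such failures in two ways. First, different members use different sizes, so one listed set can block only one member. Second, each member is responsible only for those infinite languages for which the number of indices of listed supersets lies in a given interval. The following notion connects the two ideas.

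**Definition 12.** An index $e$ *outruns* a finite set $D$ if $D\subseteq W_{e,t}$ for some $t<|W_e|$. For a list $F$, let
$$p_F(D)=|\{e\in F: e\text{ outruns }D\}|,\qquad q_F(L)=|\{e\in F:L\subseteq W_e\}|.$$

Outrunning is a $\Sigma^0_1$ relation and passes to subsets of $D$. An index of an infinite set outruns all its finite subsets. No index of $D$ outruns $D$, since $|W_{e,t}|\le t$. In particular, $p_F(D)<q_F(D)$ for every finite listed $D$.

**Proposition 13.** *Let $G$ be a list learner for $\mathcal L$, with lists $F_L$, as in Lemma 5(c). Let $\alpha\in\mathbb N$ and $\alpha\le\beta\le\infty$, and let $P$ be an infinite recursive set of positive integers. There is a learner $N$ such that the following hold for every $L\in\mathcal L$ and every text $T$ for $L$, with $F=F_L$.*

(i) *$N$ does not abandon $L$ on $T$.*

(ii) *If $L$ is infinite and $\alpha<q_F(L)\le\beta$, then $N$ succeeds on $T$.*

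(iii) *If $L$ is finite and $N$ does not succeed on $T$, then $\alpha<p_F(L)$ and $q_F(L)\le\beta$. Moreover, there are $e,e'\in F$ such that $L\subset W_e\subset W_{e'}$, the set $W_e$ is finite with size in $P$, and $e$ does not outrun $L$.*

**Proof.** We first construct a learner $U^F$, uniformly in a list $F$, which satisfies (i)–(iii) for all $L\in\mathcal L$ listed in $F$. Let $Q=Q^F$ be as in Lemma 5(b). Say that $r$ is *accepted for* $\sigma$ if

(A1) $\Lambda_Q(\sigma,r)$ holds;

(A2) there is $s\ge r$ such that every $e\in F$ with $C_\sigma\subseteq W_{e,s}$ has $|W_{e,s}|>r$;

(A3) $p_F(Q_{\sigma,r})>\alpha$.

These are $\Sigma^0_1$ conditions. Let $V_\sigma$ be the union of the sets $Q_{\sigma,r}$ with $r$ accepted for $\sigma$. The purpose of (A2) is the following fact:
$$\text{if $r$ is accepted for $\sigma$ and $e\in F$ outruns $C_\sigma$, then $r<|W_e|$.}\tag{2}$$
To see this, let $C_\sigma\subseteq W_{e,t}$ with $t<|W_e|$, and let $s$ witness (A2). If $s\ge t$, then (A2) gives the conclusion. If $s<t$, then $r\le s<t<|W_e|$.

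Obtain $H$ from $V$ and $P$ by Lemma 7. Let $\sigma^\circ$ be the shortest prefix of $\sigma$ with content $C_\sigma$, so that $H_\sigma=H_{\sigma^\circ}$. Call $\sigma$ *free* if for all $s\ge|\sigma|$,
$$H_{\sigma^\circ,s}=H_{\sigma^\circ,|\sigma|}\quad\text{and}\quad W_{e,s}\ne H_{\sigma^\circ,s}\ \text{ for all } e\in F.$$
This is a $\Pi^0_1$ condition with three immediate properties.

(F1) If $\sigma$ is free, then $H_\sigma$ is finite and not listed.

(F2) If $\sigma$ is free, so are its extensions with the same content.

(F3) If $H_\sigma$ is finite and not listed, then all sufficiently long extensions of $\sigma$ with the same content are free.

Let $B_\sigma=C_\sigma$ if $\sigma$ is free, and $B_\sigma=H_\sigma$ otherwise. This family is uniformly r.e. because $C_\sigma\subseteq H_\sigma$. Now define $U^F_\sigma$ by two cases.

> **(Content)** If more than $\beta$ indices $e\in F$ satisfy $C_\sigma\subseteq W_{e,|\sigma|}$, let $U^F_\sigma=C_\sigma$.
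>
> **(Follow)** Otherwise let $U^F_\sigma$ be $B_\sigma$, spoiled on the condition $q_F(C_\sigma)>\beta$.

If $q_F(C_\sigma)\le\beta$, then $U^F$ and $B$ agree on $\sigma$ and on all its extensions. Fix a listed $L\in\mathcal L$ and a text $T$ for $L$.

*Verification of (i).* Suppose that $U^F_\sigma=L$ for a prefix $\sigma$ of $T$. If (Content) applies, it applies to all later prefixes, with the same result.

Otherwise the hypothesis is not spoiled. So $B_\sigma=L$, and $U^F$ agrees with $B$ from $\sigma$ on. If $\sigma$ is free, then $C_\sigma=L$, and (F2) shows that $B$ stays correct. If $\sigma$ is not free, then $H_\sigma=L$, and (H1) and (F1) show the same.

*Verification of (ii).* Consider a prefix $\rho$ of $T$ such that
$$\text{$\rho$ locks $Q$, $\ Q_\rho=L$, and all listed supersets of $C_\rho$ are infinite.}\tag{3}$$
All sufficiently long prefixes satisfy (3), since $Q$ is strongly locking and the data eventually exclude each listed set not containing $L$.

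Every extension $\tau\in\operatorname{seg}(L)$ of $\rho$ again satisfies (3). For such $\tau$, condition (A2) holds for all $r$. So does (A3), since the $q_F(L)>\alpha$ indices of supersets of $L$ outrun all finite subsets of $L$. Hence $V_\tau=L$, and $\rho$ is good in the sense of (H3).

Conversely, suppose that a prefix $\rho$ has $L\subseteq V_\rho$. Then infinitely many $r$ are accepted for $\rho$. By (A1) and (1), $\rho$ locks $Q$ and $Q_\rho=L$. By (A2), all listed supersets of $C_\rho$ are infinite. So $\rho$ satisfies (3) and is good.

Thus $H$ succeeds on $T$ by (H3), and so does $B$ by (F1). Almost all prefixes $\sigma$ have $q_F(C_\sigma)=q_F(L)\le\beta$, so $U^F$ succeeds too.

*Verification of (iii).* Let $L$ be finite and suppose that $U^F$ fails on $T$. Then $q_F(L)\le\beta$, since otherwise (Content) would eventually give $L$. Hence $B$ fails on $T$.

Take a prefix $\sigma$ with $C_\sigma=L$ and let $J=H_\sigma$. By (H1), the failure of $B$ implies $L\subset J$. By (H2), $J\subseteq V_\rho$ for some $\rho\subseteq\sigma$. The set $V_\rho$ is finite: otherwise $\rho$ would lock $Q$ with an infinite superset of $L$ as its hypothesis, contradicting (1). Therefore $|J|\in P$ and
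$$L\subset J\subset V_\rho=Q_{\rho,r}\subseteq Q_\rho$$
for some $r$ accepted for $\rho$.

The set $Q_\rho$ is listed, and (A3) gives $p_F(L)>\alpha$. By (F3) and the failure of $B$, the set $J$ is listed too, say $J=W_e$ with $e\in F$. Since $|W_e|<|Q_{\rho,r}|\le r$, fact (2) shows that $e$ does not outrun $C_\rho$. Hence $e$ does not outrun $L$.

*Removing the parameter.* Let $N_\sigma$ be $U^{G(\sigma)}_\sigma$, spoiled on the condition
$$\exists\eta\in\operatorname{seg}\bigl(U^{G(\sigma)}_\sigma\bigr)\ \bigl[G(\sigma\eta)\ne G(\sigma)\bigr].$$
For $L\in\mathcal L$ and $\sigma\in\operatorname{seg}(L)$, we then have $N_\sigma=L$ iff $\sigma$ is stabilizing for $G$ on $L$ and $U^{F_L}_\sigma=L$. On any text for $L$, the stabilizing prefixes form a nonempty final segment. So $N$ inherits (i)–(iii) from $U^{F_L}$. ∎

**Theorem 14.** *Let $m\le n<2m$ and $b=(n-m+2)\lfloor m/(2m-n)\rfloor$. Then $\mathbf{TxtFex}_b\subseteq[m,n]\mathbf{NUShTxtBc}$.*

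**Proof.** Put
$$k=n-m,\qquad g=m-k,\qquad \ell=\lfloor m/g\rfloor .$$
Thus $b=(k+2)\ell$, and the team may have $k$ failures on each text. Number its members $0,\dots,n-1$. For $1\le x\le b$ let
$$\lambda(x)=\left\lfloor\frac{x-1}{k+2}\right\rfloor,\qquad S_x=\{c: g\lambda(x)\le c<g\lambda(x)+m\}.$$
Each $S_x$ consists of $m$ members, because $g(\ell-1)+m\le2m-g=n$. If $y-x\ge k+2$, then $\lambda(y)>\lambda(x)$, and so
$$|S_x\cap S_y|\le m-g=k.\tag{4}$$
For each $c$, the set $\{x:c\in S_x\}$ is an interval of integers. Write it as $(\alpha_c,\beta_c]$, with $\alpha_c=\beta_c=0$ if it is empty.

Given $\mathcal L\in\mathbf{TxtFex}_b$, Theorem 4 and Lemma 5(c) provide $G$ with $|F_L|\le b$ for all $L\in\mathcal L$. Let member $c$ be the learner of Proposition 13 for $\alpha_c$, $\beta_c$ and $P=\{s>0:s\equiv c \pmod n\}$. By (i), no member abandons a language of $\mathcal L$.

Fix a text for $L\in\mathcal L$ and let $q=q_{F_L}(L)$, so that $1\le q\le b$. If $L$ is infinite, all members of $S_q$ succeed by (ii). If $L$ is finite, let $p=p_{F_L}(L)$. There are two cases.

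(Case 1) $q-p\le k+1$. By (iii), each failing member $c$ has an index $e\in F_L$ such that $L\subset W_e$, $e$ does not outrun $L$, and $|W_e|\equiv c\pmod n$. Different members have different such indices. Exactly $q-p$ indices in $F_L$ enumerate supersets of $L$ without outrunning $L$, and at least one of them enumerates $L$ itself. So at most $q-p-1\le k$ members fail.

(Case 2) $q-p\ge k+2$. By (iii), each failing member $c$ satisfies $\alpha_c<p<q\le\beta_c$. So if any member fails, then $p\ge1$ and all failing members lie in $S_p\cap S_q$. By (4) there are at most $k$ of them. ∎

For a single learner, Proposition 13 shows which property of two-element lists is needed.

**Theorem 15.** *Suppose that $\mathcal L$ has a list learner such that no final list contains indices of sets $I\subset J\subset L$ with $J$ finite. Then $\mathcal L\in\mathbf{NUShTxtBc}$. This assumption holds for every class in $\mathbf{TxtFex}_2$, and also for a class which lies in no $\mathbf{TxtFex}_b$ with $b$ finite.*

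**Proof.** Apply Proposition 13 with $\alpha=0$, $\beta=\infty$ and $P=\{1,2,\dots\}$. The failure described in (iii) is impossible, which gives the first assertion. The assertion about $\mathbf{TxtFex}_2$ follows from Theorem 4.

For the last assertion we use a diagonalization of the usual kind, compare [7]. Let $i$ code a number $b\ge1$ and a partial recursive map $G$ from sequences to lists. Enumerate subsets $A_0,\dots,A_b$ of the column $\{\langle i,x\rangle:x\in\mathbb N\}$ in rounds, starting with the one-element sequence $\sigma=\langle i,0\rangle$.

In a round, choose distinct $x_0,\dots,x_b$ in the column outside $C_\sigma$, and put $C_\sigma\cup\{x_j\}$ into $A_j$ for each $j$. Search for $j$ and $\eta\in\operatorname{seg}(C_\sigma\cup\{x_j\})$ such that $G(\sigma\eta)$ and $G(\sigma)$ are defined and different. If they are found, continue with $\sigma\eta x_0\dots x_b$.

If there are infinitely many rounds, all $A_j$ coincide, and $G$ diverges on a text for this set. Otherwise the $A_j$ are $b+1$ pairwise incomparable sets, and $G$, if total, converges to one and the same list on a text for each of them. In neither case is $G$ a list learner for these sets with final lists of size at most $b$.

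By Theorem 4, the class of all these sets, for all $i$, lies in no $\mathbf{TxtFex}_b$ with $b$ finite. But the first datum reveals $i$, and hence a list for $A_0,\dots,A_b$. There is no proper inclusion among these sets. ∎

## 5 Vacillatory Learning above the Threshold

The proof of [4, Theorem 22], which builds on [11], traps a learner by putting into the class both one of its overgeneralizations and the data on which it was made.

To defeat a team with $k$ permitted failures, we must trap $k+1$ members at once. This takes $k+2$ sets. A member can escape by spoiling its hypothesis, but a member which escapes infinitely often fails on an infinite language. We nest the traps so that each layer forces a further $2m-n$ members to escape infinitely often.

**Theorem 16.** *Let $m\le n<2m$ and $b=(n-m+2)\lfloor m/(2m-n)\rfloor$. Then $\mathbf{TxtFex}_{b+1}\not\subseteq[m,n]\mathbf{NUShTxtBc}$.*

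**Proof.** Define $k,g,\ell$ as in Theorem 14, and note that $g\ell>m-g=k$. Effectively list all $n$-tuples of partial recursive learners, reading an undefined hypothesis as the empty set. For the $i$-th tuple $M^0,\dots,M^{n-1}$, let
$$R=R_i=\{\langle i,x\rangle:x\in\mathbb N\}.$$
Say that member $c$ *strays at* $\pi$ if $M^c_\pi\not\subseteq R$. This is a $\Sigma^0_1$ condition.

For $\sigma\in\operatorname{seg}(R)$ we define a procedure $\mathrm{Diag}_j(\sigma)$, uniformly in $i,j,\sigma$. It enumerates $(k+2)j$ sets, each lying between $C_\sigma$ and $R$. It also builds a finite or infinite string over $R\cup\{\#\}$ which extends $\sigma$.

The procedure $\mathrm{Diag}_0(\sigma)$ enumerates no sets and builds the text $\sigma\langle i,0\rangle\langle i,1\rangle\cdots$.

The procedure $\mathrm{Diag}_{j+1}(\sigma)$ has $(k+2)j$ *inner* sets and $k+2$ further sets $I,J_0,\dots,J_k$. Its current sequence is initially $\sigma$. Round $r=0,1,\dots$ consists of three steps.

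> **(Absorb)** Extend the current sequence by $\langle i,r\rangle$ and by all numbers enumerated so far into any of the sets. Call the result $\tau$. Put $C_\tau$ into all the sets.
>
> **(Search)** Start a new run of $\mathrm{Diag}_j(\tau)$, and copy its sets into the inner sets. In parallel, search for a prefix $\rho\supseteq\tau$ of the string built by this run, and for disjoint sets $Z,S$ of members, such that
> - $|Z|=gj$, and each $c\in Z$ strays at some $\pi$ with $\tau\subseteq\pi\subseteq\rho$;
> - $|S|=m$, and $C_\rho\subset M^c_\rho$ for each $c\in S$.
>
> When these are found, stop the run and make $\rho$ the current sequence.
>
> **(Trap)** Let $c_0,\dots,c_k$ be the $k+1$ members of $S$ which have been caught least often in earlier rounds, breaking ties by their numbers. Put $C_\rho$ into $I$. For each $a\le k$, enumerate $R\cap M^{c_a}_\rho$ into $J_a$. If one of the chosen members is seen to stray at $\rho$, declare it *caught*, stop these enumerations and begin the next round.

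The choice in (Trap) is possible because $k+1\le m$. The string built by the procedure is the union of its current sequences.

**Claim.** *Suppose that the team satisfies Definition 2 for $R$ and for all sets enumerated by an uninterrupted run of $\mathrm{Diag}_j(\sigma)$. Then this run builds a text for $R$ on which at least $gj$ members stray infinitely often.*

We prove the claim by induction on $j$, for all $\sigma$ simultaneously. It is trivial for $j=0$. Consider a run of $\mathrm{Diag}_{j+1}(\sigma)$ satisfying the assumption.

Suppose that some (Search) step never ends. Everything enumerated before that step lies in $C_\tau$, so the inner sets are exactly the sets of an uninterrupted run of $\mathrm{Diag}_j(\tau)$. By induction, this run builds a text for $R$ on which $gj$ members stray infinitely often. At least $m$ members succeed on that text, and none of them is among those $gj$. Every sufficiently long prefix $\rho$ therefore meets the search conditions, a contradiction.

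Suppose that some (Trap) step never ends. Then none of the chosen members strays at $\rho$. Everything enumerated into $I,J_0,\dots,J_k$ before that step lies in $C_\rho$, so
$$I=C_\rho\subset J_a=M^{c_a}_\rho\qquad(a\le k).$$
Each sequence $\rho\#^t$ is a prefix of a text for $J_a$, and member $c_a$ may not abandon $J_a$. So it conjectures $J_a$ on all these sequences. Thus $k+1$ members fail on the text $\rho\#\#\cdots$ for $I$, again a contradiction.

Hence all rounds end, and by (Absorb) the run builds a text for $R$. Some pair $(Z,S)$ is found in infinitely many rounds. The $gj$ members of this $Z$ stray infinitely often on the text.

At least $g$ members of $S$ are caught infinitely often. Otherwise at least $m-g+1=k+1$ members of $S$ would be caught only finitely often. In all sufficiently late rounds with this $S$, the selection rule would then choose only members which are caught finitely often. But one chosen member is caught in each of these infinitely many rounds, which is impossible.

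Since $Z$ and $S$ are disjoint, at least $g(j+1)$ members stray infinitely often. This proves the claim.

Now let $\mathcal L$ contain, for every $i$, the set $R_i$ and the $b=(k+2)\ell$ sets enumerated by $\mathrm{Diag}_\ell$ for the $i$-th tuple, started on the empty sequence. These are nonempty subsets of $R_i$. So the first datum of a text determines a list of at most $b+1$ indices which includes one for the target. By Theorem 4, $\mathcal L\in\mathbf{TxtFex}_{b+1}$.

If the $i$-th tuple witnessed $\mathcal L\in[m,n]\mathbf{NUShTxtBc}$, the claim would give a text for $R_i$ on which at least $g\ell>k$ members fail. Fewer than $m$ members would succeed on it, a contradiction. ∎

Corollary 9 and Theorems 14 and 16 together give the main result.

**Theorem 17.** *Let $1\le m\le n$. If $n\ge2m$, then $\mathbf{TxtBc}\subseteq[m,n]\mathbf{NUShTxtBc}$. If $n<2m$, then for every positive integer $b$,*
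$$\mathbf{TxtFex}_b\subseteq[m,n]\mathbf{NUShTxtBc}\iff b\le(n-m+2)\left\lfloor\frac{m}{2m-n}\right\rfloor .$$

**Corollary 18.** *Each of $\mathbf{TxtFex}_*$ and $\mathbf{TxtBc}$ is contained in $[m,n]\mathbf{NUShTxtBc}$ iff $m/n\le1/2$. For every $b\ge2$, the criterion $[2b-3,\,3b-5]\mathbf{NUShTxtBc}$ contains $\mathbf{TxtFex}_b$ but not $\mathbf{TxtFex}_{b+1}$.*

## 6 Summary and Final Discussion

Theorem 17 decides every inclusion of a vacillatory criterion in a criterion $[m,n]\mathbf{NUShTxtBc}$. Some values of the largest admissible $b$ are as follows.

| $[m,n]$ | $[1,1]$ | $[2,3]$ | $[3,4]$ | $[3,5]$ | $[4,5]$ | $[4,6]$ | $[4,7]$ | $[m,2m-1]$ |
|---|---|---|---|---|---|---|---|---|
| largest $b$ | 2 | 6 | 3 | 12 | 3 | 8 | 20 | $m(m+1)$ |

The first entry is the threshold of [4]. The entries for $[2,3]$ and $[4,6]$ show that the success ratio alone does not determine the threshold.

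For single learners the results are these.

- One U-shape per text suffices for every class in **TxtBc**.
- No bound on the number of U-shapes that is computable in the limit from the least index of the target lets a vacillatory learner go beyond **TxtEx**.
- No U-shape is needed if the final lists have no finite language strictly between two others, however long these lists are.

Thus, for classes in $\mathbf{TxtFex}_*-\mathbf{TxtEx}$, the amount of unlearning depends on how the learner represents what it knows. A learner which uses finitely many grammars on each text must unlearn an unbounded number of times. A learner which may keep rewriting its grammar never has to unlearn more than once.
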